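# Joint Inference of Reward Machines and Policies with Polynomial Total Inference Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The JIRP algorithm of Xu et al. converges to an optimal policy for an unknown reward machine under two conditions. A minimal consistent machine must be inferred after every counterexample, which is NP-hard, and the episodes must be long enough. We remove the first condition and weaken the second. Our algorithm infers a linear representation of the reward at each state of the environment. Over an infinite run, it revises its hypothesis polynomially many times, in polynomial total time, and it converges almost surely to an optimal policy. The episode length it needs is exactly the length that determines the given reward among rewards of no greater rank. This length never exceeds the known sufficient lengths. On some tasks with $k$ machine states it is $O(\log^2 k)$, while JIRP needs $k$. Reading the state of the environment is essential: unless P = NP, no deterministic learner with such resource bounds converges to a correct machine that reads only labels.

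## 1 Introduction

Many reinforcement learning (RL) tasks reward patterns of behavior that extend over time. A *reward machine* describes such a task by an automaton over high-level events, called labels. If the machine is known, q-learning for reward machines (QRM) finds an optimal policy [2].

Xu et al. [1] showed that the machine can be inferred during learning. Their JIRP algorithm converges almost surely if episodes have length at least $2^{m+1}(k+1)-1$, where $m$ and $k$ are the numbers of states of the environment and the machine. A product argument lowers this length to order $mk^2$ (Neider et al. [3]; see also Corazza et al. [4]). These arguments need a *minimal* consistent hypothesis, and finding one is NP-hard. Xu et al. use a polynomial-time heuristic in their experiments and note that their guarantee does not extend to it. Other methods [5, 6, 7] run Angluin's query algorithm [8] over labels inside the RL loop. They must cope with queries about label sequences that the environment cannot produce.

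This paper shows that convergence does not require intractable inference. We prove three results.

1. **Polynomial inference** (Theorems 1 and 2). Our algorithm, LinJIRP, converges almost surely to an optimal policy. Apart from a polynomial-time check of each episode, its inference takes polynomial time and memory over the entire run.
2. **An exact episode length** (Theorems 1 and 3). LinJIRP works at a length $\ell^*$ determined by the instance. Shorter episodes cannot distinguish the reward from some other reward of no greater rank.
3. **A barrier for label-only hypotheses** (Theorem 4). Unless P = NP, the same inference guarantee is impossible for the hypotheses used by JIRP, even if they need not be minimal.

The polynomial bounds concern computation. The number of episodes can be exponential in $\ell^*$.

We build on several earlier ideas. The learner descends from the query algorithm for multiplicity automata [9] and analyzes counterexamples as in [10]. Ipate [11] learned deterministic automata from queries of bounded length. Larrauri and Bloem [12] paired a Mealy machine with the states of its context to avoid determinization. The length $\ell^*$ adapts to graphs the conditions of partial realization theory [13] and of Trakhtenbrot and Barzdin [14], and its worst-case estimate $m(2k-1)$ is a routine dimension count. Theorem 4 is related to the hardness results [15, 16], and we take the use of graph products from [16]. In our setting the hypothesis may be polynomially large in the entire environment.

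### 1.1 Motivating Example

A warehouse robot serves $c$ suppliers. Supplier $i$ delivers at the times $1,2,\ldots$ that are divisible by the $i$-th prime $p_i$. At each time the robot either *collects*, earning the number of current deliveries, or *sorts*, earning $c-\frac12$. It should collect exactly at the multiples of $k=p_1\cdots p_c$.

For ten suppliers, JIRP needs episodes of at least $k=6{,}469{,}693{,}230$ steps. LinJIRP needs at most 257 (Section 6.1), although no episode that short contains a time at which collecting is worthwhile.

## 2 Preliminaries

### 2.1 Markov Decision Processes and Reward Machines

**Definition 1.** A *labeled Markov decision process* (MDP) consists of a finite set $S$ of $m$ states, an initial state $s_I$, a finite action set $A$, transition probabilities $p(s,a,s')$, a discount factor $\gamma\in[0,1)$, a labeling function $L:S\times A\times S\to2^{\mathcal P}$, and a reward function $R$.

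We discard unreachable states. An *edge* is a triple $e=(s,a,s')$ with $p(e)>0$, also written $e:s\to s'$. The set of edges is $E$, so $m\le|E|$. A *path* is a sequence of consecutive edges. A *history* is a path from $s_I$, and $\mathsf{nil}$ is the empty history. For a nonempty history $w$, the number $R(w)$ is the reward of its last step.

An *episode* is a history of length $\ell$, observed with its labels and rewards. The agent is not given $p$, $E$ or $R$. A policy is *optimal* if it maximizes the expected discounted reward over an infinite horizon among all history-dependent policies.

**Definition 2.** A *reward machine* is a deterministic finite Mealy machine with inputs in $2^{\mathcal P}$ and real outputs. It *encodes* $R$ if its last output on $L(w)$ is $R(w)$ for every nonempty history $w$. We write $k$ for the number of states of a smallest machine encoding $R$.

A *test at $s$* is a nonempty path from $s$, or a formal symbol $\star$ of length zero. We set $R(x\star)=1$ for every history $x$.

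**Definition 3.** The *residual* of a history $x$ ending at $s$ is the function $R_x(t)=R(xt)$ on the tests at $s$. Let $U_s$ be the linear span of these residuals. The *rank at $s$* is $r_s=\dim U_s$, and $r=\max_s r_s$.

The residual $R_x$ depends only on $s$ and the machine state after $x$. Hence $1\le r_s\le k$.

### 2.2 Reinforcement Learning With Linear Reward Machines

**Definition 4.** A *linear reward machine* $H$ over $F\subseteq E$ consists of:

- a finite index set $B_s$ for every state $s$;
- an initial row vector $v_I\in\mathbb R^{B_{s_I}}$;
- a matrix $M_e\in\mathbb R^{B_s\times B_{s'}}$ and a column vector $\sigma_e\in\mathbb R^{B_s}$ for every $e:s\to s'$ in $F$.

The entries of $v_I$, and of each row of each $M_e$, sum to one. We set
$$v(e_1\cdots e_j)=v_IM_{e_1}\cdots M_{e_j},\qquad H(xe)=v(x)\sigma_e .$$

We say that $H$ *errs* on a nonempty history $w$ if $w$ uses an edge outside $F$ or $H(w)\ne R(w)$. It is *correct* if it never errs.

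The *unfolding* of $H$ is the set of pairs $(s,v(x))$, where $x$ is a history within $F$ ending at $s$. A finite unfolding is an ordinary Mealy machine that reads edges, so QRM applies to it. After observing $e=(s,a,s')$, QRM updates every pair $(s,v)$ by
$$q(s,v,a)\leftarrow\Big(1-\frac1i\Big)q(s,v,a)+\frac1i\Big(v\sigma_e+\gamma\max_{a'}q(s',vM_e,a')\Big),$$
where this is the $i$-th update of that entry.

We use the following standard theorem [18]. In a finite discounted MDP, q-learning with these step sizes converges almost surely to the optimal q-function if every entry is updated infinitely often. Several entries may be updated at once, and their choice may depend on the past.

## 3 Joint Inference of Linear Reward Machines and Policies (LinJIRP)

Polynomial time per episode is a weak requirement on its own, since an exponential search can be spread over many episodes [17]. We therefore require more. Let $b$ bound the bit length of a state, action, label or reward. For running times, rewards are assumed rational.

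**Definition 5.** A *polynomial learner* is a deterministic procedure that reads episodes one at a time and keeps a hypothesis in its memory. On every sequence of episodes, a fixed polynomial in $|E|,k,\ell,b$ must bound

- the size of its memory,
- its time per episode, and
- the total number of episodes that change its memory.

### 3.1 LinJIRP Algorithm

The hyperparameters are the episode length $\ell$, an exploration rate $\epsilon\in(0,1]$, and nondecreasing budgets $K_n$ with $K_n\ge mk$ for all large $n$. The choice $K_n=n$ needs no prior knowledge.

**Algorithm 1 (LinJIRP).** For episodes $n=1,2,\ldots$:

1. Let $H$ be the latest hypothesis of the learner in Section 3.2.
2. If the unfolding of $H$ has at most $K_n$ pairs, run an $\epsilon$-greedy QRM episode on it. Otherwise choose actions uniformly. Also act uniformly for the rest of an episode that takes an edge outside $F$.
3. Pass the episode to the learner. If the hypothesis changes, discard the q-function.

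### 3.2 Inference Within a Length Limit

The learner stores a set $F$ of observed edges and a set $T$ of tests. Initially $F$ is empty and $T$ contains only the tests $\star$.

To *query* a history $w$, the learner waits for an episode that begins with $w$ and records $R(w)$. It ignores other episodes while waiting, and it never repeats a query. Thus every query must be a history of length at most $\ell$. To ensure this, the learner expresses each history through histories that are no longer, and compares them only on tests that fit in the remaining steps.

**Algorithm 2 (Build).** Start with $B_{s_I}=\{\mathsf{nil}\}$ and all other $B_s$ empty. A *candidate* is a history $xe$, where $x$ belongs to one of these sets and $e\in F$. Process candidates as they arise, in order of nondecreasing length. For a candidate $xe$ ending at $s$:

1. Set $\sigma_e(x)=R(xe)$.
2. Look for coefficients $c_y$ such that
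$$R(xet)=\sum_{y\in B_s}c_yR(yt)\quad\text{for all }t\in T\text{ at }s\text{ with }|t|\le\ell-|xe|. \tag{1}$$
3. If they exist, use them as row $x$ of $M_e$. Otherwise add $xe$ to $B_s$, and let that row be the unit vector at $xe$.

Finally, pad the rows with zeros and let $v_I$ be the unit vector at $\mathsf{nil}$.

**Algorithm 3 (Learner).** Run Build to obtain $H$. Then repeat the following *revision*:

1. Wait for an episode with a prefix $w=e_1\cdots e_j$ on which $H$ errs.
2. If the episode has an edge outside $F$, add all its edges to $F$.
3. Otherwise let $v_i=v(e_1\cdots e_i)$ and compute
$$g_i=\sum_{x:\,v_i(x)\ne0}v_i(x)\,R(xe_{i+1}\cdots e_j),\qquad 0\le i<j.$$
Choose $i$ with $g_{i-1}\ne g_i$, and add the test $e_{i+1}\cdots e_j$ to $T$.
4. Run Build to obtain the next $H$.

**Lemma 1.** *For every $\ell\ge1$, the learner is well defined and has the following properties.*

*(a) Every query is a history of length at most $\ell$.*

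*(b) Every hypothesis has $|B_s|\le r_s$ for all $s$.*

*(c) There are at most $\ell r|E|$ revisions, and at most $Q=4\ell^2r^3|E|^2$ episodes change the memory.*

*(d) It is a polynomial learner, even with $r$ in place of $k$ in Definition 5.*

### 3.3 Convergence in the Limit

We first define the required episode length and estimate it. We then show that at this length the learner becomes correct, which gives the main theorem.

**Definition 6.** Let $\alpha_s$ be the least $j$ such that the residuals of histories of length at most $j$ ending at $s$ span $U_s$. Let $\beta_s$ be the least $j\ge0$ such that no nonzero element of $U_s$ vanishes on all tests of length at most $j$. The *identification length* is
$$\ell^*=\max_{e:s\to s'}\,(\alpha_s+1+\beta_{s'}).$$

**Lemma 2.** *For every state $s$,*
$$\alpha_s\le\Big(\sum_{u\in S}r_u\Big)-1,\qquad \beta_s\le\sum_{u\in S}(r_u-1),\qquad \alpha_s+\beta_s\le\ell^*.$$
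*Consequently $\ell^*\le\sum_s(2r_s-1)\le m(2r-1)\le m(2k-1)$.*

**Lemma 3.** *Suppose that $H$ has $|B_s|\le r_s$ for all $s$ and errs on no history of length at most $\ell^*$. Then $H$ is correct. Its unfolding has one pair for each state $s$ and each distinct residual at $s$.*

Let $\rho=\frac{\epsilon}{|A|}\min_{e\in E}p(e)$.

**Lemma 4.** *If $\ell\ge\ell^*$, the learner obtains a correct hypothesis after at most $Q\rho^{-\ell}$ episodes in expectation, and keeps it forever.*

These four lemmas hold for every reward function of finite rank, whether or not a finite machine encodes it.

**Theorem 1.** *Let the reward of a labeled MDP be encoded by a reward machine, and let $\ell\ge\ell^*$. Almost surely, the greedy policy of LinJIRP is optimal from some episode on. All inference is done by a polynomial learner that revises its hypothesis at most $\ell r|E|$ times.*

In particular, at the episode lengths of [1], or at any $\ell\ge mk^2$, one may take $K_n=\ell$. The whole algorithm then uses polynomial memory and polynomial time per episode, counting q-values at unit cost.

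## 4 Algorithmic Optimization

A user who does not know $\ell^*$ will choose $\ell$ generously, and the bound in Lemma 4 is exponential in $\ell$. Running several learners removes this penalty.

For each $j=1,\ldots,\ell$, run a learner with length limit $j$ on the first $j$ steps of each episode. Append every hypothesis produced by a revision to a common list. Delete a hypothesis from the list when it errs on a prefix of a full episode. Algorithm 1 uses the oldest listed hypothesis, and acts uniformly when the list is empty.

**Theorem 2.** *Under the assumptions of Theorem 1, the combined learner is a polynomial learner, and almost surely the greedy policy is eventually optimal. The expected number of episodes until the hypothesis in use is correct and final is at most $2Q\rho^{-\ell^*}$.*

## 5 Limits of Inference

The first result is a converse to Lemma 3 for every instance.

**Theorem 3.** *For every MDP and every reward function $R$ of finite rank, there is a reward function $R'\ne R$ with rank at most $r_s$ at each state $s$ that agrees with $R$ on all histories of length less than $\ell^*$.*

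Thus no learner, whatever its running time, identifies both rewards from episodes shorter than $\ell^*$. The theorem concerns identification among rewards of finite rank. The alternative $R'$ need not have a finite machine or a different optimal policy.

The second result explains why our hypotheses read edges.

**Theorem 4.** *Unless P = NP, there is no polynomial learner with both of the following properties.*

1. *Its hypotheses are reward machines over labels, given by transition tables.*
2. *Whenever $\ell$ is at least a fixed polynomial in $|E|,k,b$ and actions are chosen uniformly, it almost surely reaches and keeps a machine encoding $R$.*

## 6 Case Studies

We analyze three families of tasks.

### 6.1 Warehouse Scenario

Suppose that $R$ is the sum of the rewards of $c$ machines with $k_1,\ldots,k_c$ states. Change the value at $\star$ of each summand's residuals to $1/c$. Then $R_x$ is a sum of $c$ functions, and at each state $s$ the $i$-th function has at most $k_i$ possibilities. Hence
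$$r\le\sum_ik_i,\qquad \ell^*\le m\Big(2\sum_ik_i-1\Big),$$
although a single machine may need $\prod_ik_i$ states.

**Proposition 1.** *Model Section 1.1 with one MDP state, a distinct label for each action, and $\gamma>0$. Then $\ell^*\le2\sum_ip_i-1=O(\log^2k)$. If $\ell<k$, no machine inferred by JIRP yields an optimal policy.*

### 6.2 Delayed Reward Scenario

Suppose that every reward is paid $h$ steps late. On nonempty tests of length at most $h$, the new residual depends only on the length of the test. On the other tests, it is a fixed linear image of the old residual. So the rank grows by at most $h$, and inference remains polynomial in $h$.

An ordinary machine can need $2^h$ states. This happens when two actions pay 0 and 1, because the machine must remember all pending rewards.

### 6.3 Grid World Scenario

When the agent can move without triggering events, the diameter replaces the number of states.

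**Proposition 2.** *Suppose that a $k$-state machine encoding $R$ keeps its state on the empty label. Suppose also that every MDP state can reach every other by at most $\Delta$ edges with empty labels. Then $\ell^*\le(\Delta+1)(2k-1)$.*

In an open square grid where events are triggered by a separate action, this gives $\ell^*<4k\sqrt m$.

## 7 Conclusion

Almost-sure convergence with an unknown reward machine is possible with polynomial total inference time, at the exact identification length of the reward. Unless P = NP, this efficiency is unavailable to deterministic learners of ordinary reward machines over labels.

Our learner uses exact rewards and waits for specific histories, so on easy tasks it may use far more episodes than JIRP. Natural next steps are to steer the agent toward pending queries and to handle noisy rewards.

## Appendix A: Proof of Lemma 1

**Build respects the length limit.** The set $F$ is a union of edge sets of episodes. So the source of each edge of $F$ is at distance at most $\ell-1$ from $s_I$ within $F$.

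By induction on $j$, a state $s$ at distance $j\le\ell$ receives an element of $B_s$ of length $j$. For $j=0$ this element is $\mathsf{nil}$. For $j>0$, a predecessor at distance $j-1$ supplies a candidate of length $j$, and no shorter candidate ends at $s$. The first candidate ending at $s$ is added, because $B_s$ is empty and equation (1) for $\star$ reads $1=0$.

Now consider a candidate of length $\ell$ ending at the source $s$ of an edge of $F$. The set $B_s$ is already nonempty, and the only applicable test is $\star$. So (1) is solvable and the candidate is not added. Hence no candidate is longer than $\ell$.

When $xe$ is processed, every $y\in B_s$ has $|y|\le|xe|$. Thus all queries in (1) are histories of length at most $\ell$. The equation for $\star$ makes each row sum to one.

**The hypotheses are small.** A history joins $B_s$ only if its residual is outside the span of the residuals already there. Hence $|B_s|\le r_s$. This proves (b), and shows that Build stops after at most $r|E|$ candidates.

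**Step 3 is well defined.** Row $x$ of $M_e$ is supported on histories of length at most $|x|+1$. By induction, $v_i$ is supported on histories of length at most $i$. So the queries defining $g_i$ have length at most $j\le\ell$, which completes (a). Moreover, $g_0=R(w)$ and $g_{j-1}=H(w)$ differ, so a suitable $i\in\{1,\ldots,j-1\}$ exists.

**Each new test is independent.** Let $t=e_{i+1}\cdots e_j$ start at $s$. Then
$$0\ne g_{i-1}-g_i=\sum_xv_{i-1}(x)f_x(t),\qquad\text{where } f_x=R_{xe_i}-\sum_yM_{e_i}(x,y)R_y\in U_s .$$
Choose $x$ with $v_{i-1}(x)f_x(t)\ne0$. Then $|xe_i|\le i$. Since $f_x\ne0$, row $x$ of $M_{e_i}$ came from a solution of (1). So $f_x$ vanishes on every old test at $s$ of length at most $\ell-|xe_i|$, and this number is at least $\ell-i\ge|t|$.

Therefore evaluation at $t$, as a linear functional on $U_s$, is independent of the evaluations at $\star$ and at the old tests of length $|t|$. It follows that $T$ contains at most $r_s-1$ tests at $s$ of each length $1,\ldots,\ell-1$.

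**Counting.** Each revision adds an edge or a test. So the number of revisions is at most
$$|E|+m(\ell-1)(r-1)\le\ell r|E|.$$
A revision uses one triggering episode, at most $\ell r$ queries in step 3, and at most $(r|E|+1)\ell r$ queries in Build. Their sum is at most $4\ell r^2|E|$. The initial Build makes no queries. This proves (c).

Each system (1) has polynomial size and entries of at most $b$ bits. Gaussian elimination solves it in polynomial time, with a solution of polynomial bit length. Checking an episode or computing the $g_i$ multiplies at most $\ell$ of the resulting matrices. This proves (d). ∎

## Appendix B: Proof of Lemma 2

For $e:s\to s'$, define $(D_ef)(t)=f(et)$ for $t\neq\star$, and $(D_ef)(\star)=f(\star)$. Since $D_eR_x=R_{xe}$, this is a linear map from $U_s$ to $U_{s'}$.

Let $U_s^j$ be the span of the residuals of histories of length at most $j$ ending at $s$. Then
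$$U_{s'}^{j+1}=U_{s'}^0+\sum_{e:s\to s'}D_eU_s^j .$$
So if no space grows in some step, none grows later. The total dimension starts at 1 and ends at $\sum_ur_u$. This gives the bound on $\alpha_s$.

Let $Z_s^j$ be the subspace of $U_s$ that vanishes on all tests of length at most $j$. Then $\dim Z_s^0=r_s-1$, and
$$Z_s^{j+1}=\{f\in Z_s^0:\ f(e)=0\text{ and }D_ef\in Z_{s'}^j\text{ for all }e:s\to s'\}. \tag{2}$$
If no space shrinks in some step, none shrinks later. Since $\bigcap_jZ_s^j=\{0\}$, the total dimension decreases strictly until it is zero. This gives the bound on $\beta_s$.

Finally, let $j$ be the largest $\beta_{s'}$ over the successors $s'$ of $s$. If $f\in Z_s^{j+1}$, then (2) gives $f(\star)=0$, $f(e)=0$ and $D_ef=0$ for all edges $e$ from $s$. So $f=0$. Hence $\beta_s\le j+1$, and $\alpha_s+\beta_s\le\ell^*$. ∎

## Appendix C: Proof of Lemma 3

An edge from $s$ occurs in a history of length at most $\alpha_s+1\le\ell^*$. Hence $F=E$.

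Let $T_s$ be the set of all tests at $s$ of length at most $\beta_s$. Restriction to $T_s$ is injective on $U_s$. Let $O_s:\mathbb R^{B_s}\to\mathbb R^{T_s}$ be the linear map sending a vector to the last outputs that $H$ produces from it on these tests. At $\star$, it returns the sum of the entries.

Call a history $x$ ending at $s$ *short* if $|x|\le\alpha_s$. Since $\alpha_s+\beta_s\le\ell^*$, we have
$$O_sv(x)=R_x|_{T_s}\qquad\text{for every short }x.$$
These restrictions span $U_s|_{T_s}$, which has dimension $r_s\ge|B_s|$. So $O_s$ is an isomorphism onto $U_s|_{T_s}$. Undoing the restriction gives an isomorphism $\Phi_s:\mathbb R^{B_s}\to U_s$ with $\Phi_sv(x)=R_x$ for short $x$. In particular, the vectors $v(x)$ of short histories span $\mathbb R^{B_s}$.

Let $e:s\to s'$ be an edge, and let $x$ be short. Since $\alpha_s+1+\beta_{s'}\le\ell^*$, we have $O_{s'}v(xe)=R_{xe}|_{T_{s'}}$ and $H(xe)=R(xe)$. Thus, for $v=v(x)$,
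$$\Phi_{s'}(vM_e)=D_e\Phi_s(v),\qquad v\sigma_e=(\Phi_sv)(e).$$
By linearity, both identities hold for every $v$.

Induction from $\mathsf{nil}$ now gives $\Phi_sv(x)=R_x$ for all histories $x$, and then $H(xe)=R(xe)$. The claim about the unfolding follows because $\Phi_s$ is a bijection. ∎

## Appendix D: Proof of Lemma 4

Every action has conditional probability at least $\epsilon/|A|$ at every step. So, given the past, any specified history of length $j\le\ell$ begins the next episode with probability at least $\rho^j$.

Until it holds a correct hypothesis, the learner is either waiting for a query or checking an incorrect hypothesis. In the first case, the query is a history of length at most $\ell$ by Lemma 1(a). In the second, the hypothesis errs on a history of length at most $\ell^*$ by Lemmas 1(b) and 3.

In both cases, the next episode changes the memory with conditional probability at least $\rho^\ell$. There are at most $Q$ changes, so the expected total wait is at most $Q\rho^{-\ell}$. A correct hypothesis never triggers a revision. ∎

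## Appendix E: Proof of Theorem 1

The resource bounds are in Lemma 1. Consider the first episode at whose start the hypothesis is correct and $K_n\ge mk$. This is a stopping time, and it is almost surely finite by Lemma 4.

There are at most $k$ distinct residuals at each state. By Lemma 3, the unfolding has at most $mk$ pairs. So from this time on, QRM runs on one fixed unfolding.

Define an MDP on these pairs. For each edge $e=(s,a,s')$, action $a$ moves $(s,v)$ to $(s',vM_e)$ with probability $p(e)$ and pays $v\sigma_e$. Its histories correspond bijectively to those of the original MDP, with the same probabilities and rewards. Hence its optimal policies are optimal for the original task.

The QRM updates are q-learning updates for this finite MDP. Each pair $(s,a)$ occurs in a history of length at most $\ell^*$, so each episode visits it with conditional probability at least $\rho^\ell$. Almost surely it is visited infinitely often, and each visit updates all entries $(s,v,a)$. By the theorem in Section 2.2, $q$ converges almost surely to the optimal q-function.

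There are finitely many entries. Once the error is below half the smallest positive gap between optimal q-values at a pair, every greedy action is optimal. ∎

## Appendix F: Proof of Theorem 2

The $\ell$ learners together list at most $\ell^2r|E|\le Q$ hypotheses, and each is deleted at most once. With Lemma 1, this gives the polynomial resource bounds.

By Lemma 4, the learner with limit $\ell^*$ lists a correct hypothesis within $Q\rho^{-\ell^*}$ episodes in expectation. That hypothesis is never deleted.

Lemma 1(b) holds for every length limit. So, by Lemma 3, every incorrect listed hypothesis errs on a history of length at most $\ell^*$. Each episode therefore deletes it with conditional probability at least $\rho^{\ell^*}$. Removing all older incorrect hypotheses takes at most another $Q\rho^{-\ell^*}$ episodes in expectation.

The oldest hypothesis is then correct and never changes, and the argument of Appendix E applies. ∎

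## Appendix G: Proof of Theorem 3

The reward $R$ is generated by the following process. Start with $f=R_{\mathsf{nil}}$. On an edge $e'$, output $f(e')$ and replace $f$ by $D_{e'}f$.

We modify this process at an edge $e:s\to s'$ with $\alpha_s+1+\beta_{s'}=\ell^*$. By the definition of $\alpha_s$, some nonzero linear functional $\psi$ on $U_s$ vanishes on the residuals of all histories to $s$ shorter than $\alpha_s$. Some history $x^*$ to $s$ of length $\alpha_s$ then has $\psi(R_{x^*})\ne0$.

*Case $\beta_{s'}=0$.* Change the output on $e$ to $f(e)+\psi(f)$. The resulting reward $R'$ agrees with $R$ below length $\alpha_s+1=\ell^*$, and differs on $x^*e$.

*Case $\beta_{s'}\ge1$.* Choose a nonzero $g\in Z_{s'}^{\beta_{s'}-1}$, and a test $t^*$ of length $\beta_{s'}$ with $g(t^*)\ne0$. Change the update on $e$ to $D_ef+\psi(f)g$. Let $f_x$ be the vector of the modified process after $x$. Expanding the updates gives
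$$R'(w)-R(w)=\sum_{w=xet,\ |t|\ge1}\psi(f_x)\,g(t).$$
By induction, $f_x=R_x$ whenever $|x|\le\alpha_s$. A nonzero term therefore requires $|x|\ge\alpha_s$ and $|t|\ge\beta_{s'}$. There is no such term if $|w|<\ell^*$. For $w=x^*et^*$ there is exactly one, so $R'\ne R$.

In both cases, the vector of the modified process at a state $u$ lies in $U_u$ and has value 1 at $\star$. The residual of $R'$ is a fixed linear image of this vector. So $R'$ has rank at most $r_u$ at $u$. ∎

## Appendix H: Proof of Theorem 4

We use Zuckerman's theorem [19]: for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\eta}$.

Assume that the learner exists. Let $G$ be a graph on $\{1,\ldots,n\}$ with chromatic number $\chi$. Let $d$ be a constant, chosen below.

**The MDP.** There is a single action. In successive steps, the environment draws an index $i\le d$, vertices $u_1,\ldots,u_d$, and one further vertex $y$, all uniformly and independently. It then enters an absorbing state. A state records $i$, the step number, the latest vertex, and $u_i$ once it has been drawn.

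Drawing $u_j$ emits the label $u_j$. If $y$ is adjacent to $u_i$, drawing $y$ emits the label $(i,\{u_i,y\})$ and pays 1 if $u_i<y$. All other labels are empty, and all other rewards are 0.

With labels coded in binary, $|E|=O_d(n^3)$ and $b=O_d(\log n)$. There are at most $dn^{d+1}$ episodes of any given length.

**A small machine exists.** Fix a proper $\chi$-coloring. A machine can store the colors of $u_1,\ldots,u_d$. On the label $(i,\{u,u'\})$, it pays 1 exactly when the $i$-th stored color is the color of $\min(u,u')$. This encodes $R$, because adjacent vertices have different colors. Hence $k\le(d+1)\chi^d$.

**Every correct machine yields a coloring.** Suppose that a machine with $K$ states encodes $R$. For a machine state $z$, let $I_{z,i}$ be the set of $i$-th coordinates of the tuples for which $\varnothing\,u_1\cdots u_d$ leads to $z$.

Each $I_{z,i}$ is independent in $G$. Otherwise two tuples leading to $z$ have adjacent coordinates $u_i$ and $u_i'$. In the MDP, both can be followed by the label $(i,\{u_i,u'_i\})$, and the two rewards differ. This contradicts correctness.

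For every vertex set $W$,
$$W^d\subseteq\bigcup_z\prod_{i=1}^d(I_{z,i}\cap W).$$
So some $I_{z,i}$ contains at least a fraction $K^{-1/d}$ of $W$. Repeatedly choose the set that covers the most uncolored vertices, and give those vertices a new color. This uses at most $\min\{n,\ K^{1/d}\ln n+1\}$ colors, and takes time polynomial in $K$ and $n^d$.

**Simulating the learner.** Try each guess $g=1,\ldots,n$ for $\chi$. Set $\ell$ to the learner's length polynomial, which we may assume monotone, evaluated with $(d+1)g^d$ in place of $k$. Feed the learner all possible episodes cyclically, until a complete pass contains no change of memory. By Definition 5, this takes time polynomial in $n$ for fixed $d$. Apply the coloring procedure, and keep the best proper coloring over all guesses.

For $g=\chi$, the episode length is sufficient. The finite sequence fed to the learner has positive probability, and after it no episode can change the memory. Almost-sure convergence therefore forces the final hypothesis to encode $R$.

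The memory bound gives $K=O_d\big((n^3\chi^d)^c\big)$, for an integer $c\ge1$ that depends only on the learner. Choose $d=12c$. The coloring then has $O(n^{1/4}\chi^c\log n)$ colors.

If $\chi\le n^{1/(2c)}$, this is $O(n^{3/4}\log n)$. Otherwise, even $n$ colors are within a factor $n^{1-1/(2c)}$ of $\chi$. In both cases, for large $n$, the approximation factor is at most $n^{1-\eta}$ with $\eta=\min\{1/5,\,1/(2c)\}$. Hence P = NP. ∎

## Appendix I: Proofs of Propositions 1 and 2

**Proposition 1.** The reward is a sum of $c$ machines. Machine $i$ counts time modulo $p_i$, pays 1 for collecting at a multiple of $p_i$, and pays $(c-\frac12)/c$ for sorting. Section 6.1 gives $\ell^*\le2\sum_ip_i-1$. We have $c\le\log_2k$, and $p_c=O(\log k)$ by Chebyshev's estimate. So $\ell^*=O(\log^2k)$.

Rewards depend only on the time and the current action. Hence a chain of $\ell$ states is consistent with all episodes, and every machine inferred by JIRP has at most $\ell$ states.

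An optimal policy must sort $k-1$ times and then collect. In a machine with fewer than $k$ states, the state after $k-1$ sorting steps has already occurred after fewer sorting steps. A policy determined by that state acts alike at both times, so it is not optimal. The same repetition shows that no machine with fewer than $k=\prod_ip_i$ states encodes $R$. ∎

**Proposition 2.** Run the machine on an auxiliary MDP with one state and one action for each label that occurs in the given MDP. Let $U$ be its space of residuals. By Lemma 2, the residuals of words of length at most $k-1$ span $U$. Also, no nonzero element of $U$ vanishes on all tests of length at most $k-1$.

For $g\in U$, define $(P_sg)(t)=g(L(t))$ on paths $t$ from $s$, and $(P_sg)(\star)=g(\star)$. The residual of a history $x$ ending at $s$ is the image under $P_s$ of the residual of $L(x)$. So $U_s\subseteq P_sU$.

From any state, a word of length $j$ can be produced within $j(\Delta+1)$ steps, with empty labels inserted before its letters. These insertions change neither the final machine state nor the last output. At most $\Delta$ further edges with empty labels lead to any chosen state $s$. Hence
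$$\alpha_s\le(k-1)(\Delta+1)+\Delta .$$

Similarly, suppose that $P_sg$ vanishes on all tests of length at most $(k-1)(\Delta+1)$. Then $g$ vanishes on all tests of length at most $k-1$, so $g=0$. Hence $\beta_s\le(k-1)(\Delta+1)$. Together these bounds give $\ell^*\le(\Delta+1)(2k-1)$. ∎
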